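\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hcl}{H_{\mathrm{cl}}}
\renewcommand{\O}{\operatorname{O}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
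\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The compact groups for which uniqueness implies stability under linear priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generalized phase retrieval problem, a signal is known up to the action of a product of orthogonal groups, and a prior is used to remove this ambiguity. Amir, Bendory, Dym and Edidin proved that a linear prior which determines the signal up to sign always does so stably. We ask which ambiguity groups share this property. We give a necessary and sufficient condition, valid for every compact group of orthogonal transformations, in terms of the Cayley transform. There is no intermediate behavior: if the condition fails, then there are linear priors that give uniqueness with arbitrarily small H\"older exponents. We then list all connected groups that satisfy the condition. Besides products of classical groups, which are the groups arising from second moments, the list contains exceptional tori indexed by tuples of integers with well-separated subset sums. For example, uniqueness implies stability for planar rotations acting with frequencies $2$ and $5$, but not with frequencies $1$ and $5$, or $3$ and $5$. The implication also fails for the action of three-dimensional rotations on molecular structures.
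\end{abstract}

\section{Introduction}

\textbf{Generalized phase retrieval.}
Let a compact group $G$ act orthogonally on a finite-dimensional real vector space $V$. In the multi-reference alignment (MRA) model, a signal $X\in V$ is estimated from observations
\begin{equation}\label{eq:mra}
y_i=g_i\cdot X+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $g_i$ are uniformly distributed over $G$ and the $\varepsilon_i$ are noise terms. If the irreducible summands of $V$ are of real type, then $X$ is a tuple of matrices $X_\ell\in\R^{N_\ell\times R_\ell}$, and the second moment of~\eqref{eq:mra} is equivalent to the Gram matrices $X_\ell^TX_\ell$~\cite{BE}. It therefore determines the orbit of $X$ under the \emph{ambiguity group} $H=\prod_\ell\O(N_\ell)$. To single out the signal, one assumes that it lies in a set $\M$, the prior, which meets each orbit in at most one point up to sign. Such a prior is called \emph{transverse}.

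Amir, Bendory, Dym and Edidin~\cite{ABDE} showed that transversality does not imply stability in general, even when $\M$ is a segment or an affine plane. For linear subspaces, however, they proved that it does: if the second moment is injective up to sign on a linear prior, then its square root is bi-Lipschitz there.

\textbf{Other ambiguity groups.}
The ambiguity group depends on the measurements. If the whole distribution of~\eqref{eq:mra} is used, then it is $G$ itself~\cite{BBK}. For unlabeled point clouds it is generated by rotations and permutations. Accordingly, the uniqueness theory of Bendory, Dym, Edidin and Suresh~\cite{BDES} was developed for an arbitrary compact group $H$. The stability theorem of~\cite{ABDE} relies on an identity for Gram matrices, and it is not evident whether the conclusion is due to the linearity of the prior or to the particular group. This leads to the question of this paper:

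\begin{center}
\emph{For which compact groups is every transverse linear prior stable?}
\end{center}

We allow the signal to have any number of channels, on which the group acts simultaneously, and we call the groups with this property \emph{automatically stable}. The answer is summarized below and stated precisely in Section~\ref{sec:main}.

\begin{theorem}[Main result, informal]
A compact group $H\subset\O(V)$ is automatically stable if and only if certain explicit curves, built from the Cayley transform, all meet $\pm H$. Otherwise, for every $r\geq1$ there is a transverse linear prior of dimension at most $2r+1$ on which the H\"older exponent of recovery is at most $1/(r+1)$. The connected automatically stable groups are the products of groups $\SO(N)$, $\U(N)$ and $\Sp(N)$ in their defining representations, together with an explicit family of groups having one factor of the form
\[
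\{z\in\U(1)^L:\ z_1^{m_1}\cdots z_L^{m_L}=1\},
\]
where the subset sums of $m_1,\dots,m_L$ are well separated.
\end{theorem}

Thus, among connected groups and apart from one arithmetic family, the stability theorem of~\cite{ABDE} for linear priors characterizes the groups that come from second moments.

\paragraph{Related literature.}
For real frame phase retrieval, where $H=\{\pm1\}^L$, injectivity implies stability by work of Bandeira, Cahill, Mixon and Nelson~\cite{BCMN} and of Balan and Wang~\cite{BW}. The closest result to ours is the extension to $\prod_\ell\O(N_\ell)$ in~\cite[Corollary 3.8]{ABDE}. We borrow from~\cite[Proposition 4.2]{ABDE} the device of passing to the sum and difference of two signals, which goes back to~\cite{BCE}. For finite families of linear maps, Peng and Tsakiris~\cite{PT} showed that unique recovery on a subspace is locally stable. Balan and Tsoukanis~\cite{BT} proved that injective coorbit invariants of finite groups are bi-Lipschitz. Their result, like those of~\cite{CIM,Derksen}, concerns maps out of an orbit space, whereas we study the map from a prior into the orbit space.

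Lu and Ye~\cite{LY} characterized the representations for which the Cayley transform maps a neighborhood of zero in the Lie algebra into the group, and classified the irreducible ones for simple groups. Our condition asks only that each curve meet the group once, possibly far from the identity, and it involves the fixed spaces of all group elements. This difference produces the exceptional tori. The Cayley groups of~\cite{LPR} are defined by a birational condition and are a different notion.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} contains definitions and a first example. Section~\ref{sec:main} states the criterion and the classification and derives some consequences. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:cryo} treats rotations of molecular structures, and Section~\ref{sec:outlook} lists questions that we leave open.

\section{Transversality, stability and classical groups}\label{sec:background}

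\subsection{Transverse and stable priors}
Throughout, $H$ is a closed subgroup of $\O(V)$, with identity component $H^0$ and Lie algebra $\fh$, and $H^\pm=H\cup(-H)$. We view the elements of $V^R$ as matrices with $R$ columns, with the Frobenius norm, on which $H$ acts by left multiplication. Following~\cite{ABDE}, put
\[
d_\sigma(X,Y)=\min\{\|X-Y\|,\|X+Y\|\},\qquad d_H(X,Y)=\min_{h\in H}\|X-hY\|.
\]

\begin{definition}
A set $\M\subset V^R$ is \emph{transverse} if $X\in\M$, $h\in H$ and $hX\in\M$ imply $hX=\pm X$. It is \emph{stable} if there is $c>0$ such that $d_H(X,Y)\geq c\,d_\sigma(X,Y)$ for all $X,Y\in\M$.
\end{definition}

Stable sets are transverse. For $H=\prod_\ell\O(N_\ell)$, stability is equivalent to the bi-Lipschitz property of $X\mapsto\sqrt{X^TX}$; see~\cite[Section 3.1]{ABDE} and~\cite{Derksen}. If $\M=-\M$, then neither notion changes when $H$ is replaced by $H^\pm$. A linear subspace $\M$ fails to be transverse exactly when
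\begin{equation}\label{eq:collision}
g(A-B)=A+B\qquad\text{for some } g\in H^\pm \text{ and nonzero } A,B\in\M.
\end{equation}
Exchanging $A$ and $B$ in~\eqref{eq:collision} amounts to replacing $g$ by $-g$.

\subsection{Classical groups}
Let $\B\subset\End(V)$ be a unital subalgebra that is closed under transposition, and let $\U(\B)=\B\cap\O(V)$. By Wedderburn's theorem, $\B$ is a product of matrix algebras over the real numbers, the complex numbers and the quaternions. Hence $\U(\B)$ is a product of groups $\O(N)$, $\U(N)$ and $\Sp(N)$, each acting on its own summand of $V$ by copies of its defining representation. When $\B$ is the span of the image of $G$, this is the ambiguity group of the second moment of~\eqref{eq:mra}.

\begin{definition}
A subgroup of $\O(V)$ is \emph{classical} if it equals $\U(\B)^0$ for some such $\B$.
\end{definition}

A classical group is thus a product of groups $\SO(N)$, $\U(N)$ and $\Sp(N)$. We regard $\SO(2)$ as $\U(1)$, and a trivial summand of $V$ as a factor $\SO(1)$.

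\subsection{Linearity is not enough for stability}

\begin{example}\label{ex:circle}
Let $w\in\U(1)$ act on $\C^2$ by $(x_1,x_2)\mapsto(wx_1,w^2x_2)$, and consider the plane
\[
\M=\{(a+\ii b,\ a+2\ii b):\ a,b\in\R\}.
\]
The moduli of the two coordinates determine $|a|$ and $|b|$. So, up to scale, transversality can fail only at a pair $(1-\ii t,1-2\ii t)$ and $\pm(1+\ii t,1+2\ii t)$ with $t>0$. Such a pair lies in one orbit only if $4\arctan t-2\arctan 2t\in\pi\Z$. This function increases strictly from $0$ to $\pi$ on $(0,\infty)$, and so $\M$ is transverse. It is not stable, because it contains the tangent line to the orbit of $(1,1)$.

For the frequencies $2$ and $5$ the same attempt fails. The corresponding function is $10\arctan2t-4\arctan5t$, which increases from $0$ to $3\pi$. The tangency now forces two distant points of the plane into one orbit. We will see that for these frequencies every unstable linear prior fails to be transverse.
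\end{example}

\section{Main results}\label{sec:main}

\subsection{Problem formulation}

\begin{definition}[Automatic stability]
The group $H\subset\O(V)$ is \emph{automatically stable} if, for every $R\geq1$, every transverse linear subspace of $V^R$ is stable.
\end{definition}

For a skew-symmetric $S\in\End(V)$ and an orthogonal projection $P$, define
\[
\cay(S)=(I+S)(I-S)^{-1},\qquad \Gamma(P,S)=(2P-I)\cay(PSP).
\]
The orthogonal map $\Gamma(P,S)$ is the Cayley transform of $PSP$ on the range of $P$, and is $-I$ on the kernel of $P$.

\begin{definition}[Cayley condition]
The group $H$ satisfies the \emph{Cayley condition} if the following holds. Whenever $P$ is the orthogonal projection onto $\ker(h-I)$ for some $h\in H^\pm$, and $S\in\fh$ satisfies $SP\neq0$, there is $t>0$ such that $\Gamma(P,tS)\in H^\pm$.
\end{definition}

Since $\Gamma(P,-tS)=\Gamma(P,tS)^{-1}$, one may equally ask for some $t\neq0$.

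\subsection{The criterion}
Let $\A$ be the linear span of $H$. It is an $H$-invariant subspace of $\End(V)\cong V^{\dim V}$.

\begin{theorem}[Criterion]\label{thm:criterion}
For a closed subgroup $H\subset\O(V)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $H$ is automatically stable.
\item[(ii)] There is an integer $r\geq1$ such that every transverse linear subspace $\M$ of every $V^R$ satisfies $d_H\geq c_\M\,d_\sigma^{\,r}$ on its unit ball, for some $c_\M>0$.
\item[(iii)] $H$ satisfies the Cayley condition.
\end{enumerate}
If (iii) fails, then for every $r\geq1$ there are a transverse linear subspace $\M\subset\A^{r+1}$ of dimension at most $2r+1$ and polynomial curves $Y(t),Z(t)$ in $\M$ such that, as $t\to0^+$,
\begin{equation}\label{eq:curves}
d_\sigma(Z(t),Y(t))\asymp t,\qquad d_H(Z(t),Y(t))=O(t^{r+1}).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:multiplicity}
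Taking $r=1$ shows that automatic stability can be tested on priors of dimension at most three. An irreducible summand of $V$ of dimension $N_\ell$ occurs at most $N_\ell$ times in $\A$, and no other irreducible representation occurs. So if the multiplicities in $V$ satisfy $R_\ell\geq2N_\ell$, then $\A^2$ embeds in $V$. In that case the Cayley condition holds if and only if every transverse subspace of $V$ itself is stable.
\end{remark}

\subsection{The classification}
Let $m=(m_1,\dots,m_L)$ be a tuple of $L\geq2$ positive integers. Put
\[
T_m=\{z\in\U(1)^L:\ z^m:=z_1^{m_1}\cdots z_L^{m_L}=1\},\qquad
\gap(m)=\min_{J\neq J'}\Big|\sum_{j\in J}m_j-\sum_{j\in J'}m_j\Big|,
\]
where $J$ and $J'$ range over the subsets of $[L]=\{1,\dots,L\}$. The group $T_m$ acts on a sum $V_1\oplus\dots\oplus V_L$ of nonzero complex vector spaces, with $z_j$ acting as a scalar on $V_j$. It is connected if and only if $\gcd(m)=1$. Below, $\Hcl\times T_m$ acts on $V'\oplus V_1\oplus\dots\oplus V_L$, where $\Hcl$ is a classical subgroup of $\O(V')$ and $V'$ may be zero.

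\begin{theorem}[Classification]\label{thm:classification}
A connected closed subgroup $H\subset\O(V)$ is automatically stable if and only if one of the following holds.
\begin{enumerate}
\item[(a)] $H$ is classical.
\item[(b)] $H=\Hcl\times T_m$, where $\Hcl$ is the trivial group and $\gap(m)\geq3$.
\item[(c)] $H=\Hcl\times T_m$, where $\Hcl$ has no factor $\SO(N)$ with $N\geq1$ odd, $m_1+\dots+m_L$ is odd, and $\gap(m)\geq2$.
\end{enumerate}
Moreover, a connected group is the identity component of an automatically stable group if and only if it is classical, or it equals $\Hcl\times T_m$ where $\gcd(m)=1$ and the $2^L$ subset sums of $m$ are distinct.
\end{theorem}

Exceptional tori exist in every dimension. For instance, $m=(3,7,14,28,\dots)$ has gap $3$.

\subsection{Implications}

\paragraph{Second moments.}
The first consequence contains the equivalence of injectivity and stability in~\cite[Corollary 3.8]{ABDE}. It also covers unitary and symplectic factors, and constraints on the determinants of the orthogonal factors.

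\begin{corollary}\label{cor:classical}
If $\U(\B)^0\subset H\subset\U(\B)$, then $H$ is automatically stable.
\end{corollary}

\begin{proof}
Let $h\in\U(\B)$ and let $S\in\B$ be skew-symmetric. The projection $P$ onto $\ker(h-I)$ is a polynomial in $h$, so $t\mapsto\Gamma(P,tS)$ is a path in $\U(\B)$ starting at $2P-I$. In each factor $\O(N)$, the components of $h$ and $2P-I$ have the same fixed space. If this space has codimension $e$, then both have determinant $(-1)^e$. Hence
\begin{equation}\label{eq:component}
\Gamma(P,tS)\in h\U(\B)^0\qquad\text{for all } t,
\end{equation}
and the Cayley condition holds.
\end{proof}

\paragraph{Rotations.}
For the circle, Theorem~\ref{thm:classification} becomes a statement about frequencies.

\begin{corollary}
A representation of $\SO(2)$ is automatically stable if and only if it has at most one positive frequency, or it has exactly two and their reduced ratio $p:q$, with $p<q$, satisfies one of the following:
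\begin{itemize}
\item $p\geq3$ and $q\geq p+3$;
\item $p=2$, $q\geq5$, and the frequency zero is absent.
\end{itemize}
\end{corollary}

\begin{proof}
In cases (b) and (c), a one-dimensional group has $L=2$ and $\Hcl$ trivial. The circle with coprime frequencies $p<q$ is $T_{(q,p)}$, after conjugating one coordinate, and $\gap(q,p)=\min\{p,q-p\}$. Case (b) gives the first item. Case (c) requires that the frequency zero be absent, $p\geq2$, and $q-p\geq2$ be odd, which adds only the second item.
\end{proof}

A connected semisimple group is automatically stable only if it is classical. This excludes $\SU(N)$ acting on $\C^N$ for $N\geq3$, and every representation of $\SO(3)$ that contains spherical harmonics of degree at least two.

\paragraph{Point clouds.}
Let $H$ be the group of maps $g\otimes\pi$ on $\R^d\otimes\R^n$, where $g\in\O(d)$, $\pi$ is a permutation matrix, and $d,n\geq2$. Its identity component is classical, but $H$ is not automatically stable. Indeed, take $h=I\otimes\tau$, where $\tau$ is a transposition, let $P_\tau=(I+\tau)/2$, and take $S=S_0\otimes I\neq0$. Then
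\[
\Gamma(P,tS)=\cay(tS_0)\otimes P_\tau-I\otimes(I-P_\tau)
\]
is not a pure tensor for any $t>0$.

\paragraph{Unions of subspaces.}
Sparse priors are finite unions of linear subspaces. For the class of all such unions, the question has a simpler answer, which is proved in Section~\ref{sec:necessity}.

\begin{proposition}\label{prop:unions}
If $H$ is finite, then every transverse finite union of linear subspaces is stable. If $H$ is infinite, then for every $r\geq1$ there is a transverse union of two subspaces of $\A^{r+1}$ that contains curves satisfying~\eqref{eq:curves}.
\end{proposition}

The second statement applies to the second moment as soon as some $N_\ell\geq2$.

\section{Proofs of Theorem~\ref{thm:criterion} and Theorem~\ref{thm:classification}}\label{sec:proofs}

In Theorem~\ref{thm:criterion}, (i) trivially implies (ii), and the last assertion shows, after rescaling the curves, that (ii) implies (iii). We prove that (iii) implies (i) in Section~\ref{sec:sufficiency}, and the last assertion in Section~\ref{sec:necessity}.

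\subsection{The Cayley condition is sufficient}\label{sec:sufficiency}

The role of $\Gamma$ is to turn a first-order ambiguity into an exact one.

\begin{lemma}\label{lem:gamma}
Let $P$ be an orthogonal projection and let $S$ be skew-symmetric. If $A,B\in V^R$ satisfy $PA=A$ and $PB=PSA$, then $\Gamma(P,tS)(A-tB)=A+tB$ for all $t$.
\end{lemma}

\begin{proof}
We have $A\pm tB=(I\pm tPSP)A\pm t(I-P)B$. The columns of the first term lie in the range of $P$, and those of the second lie in its kernel.
\end{proof}

We use the following standard consequence of the theory of Cartan subgroups~\cite[Chapter IV, (4.2) and (4.3)]{BtD}: for each connected component of a compact Lie group $H$, there is a closed abelian subgroup $C\subset H$ such that every element of that component is conjugate under $H^0$ to an element of $C$.

\begin{lemma}\label{lem:factor}
Let $h_k\in H$ and $\rho_k\to\infty$. After passing to a subsequence, there are a subspace $F\subset V$, with orthogonal projection $P$, and factorizations
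\[
h_k=g_kc_kg_k^{-1},\qquad c_k=f_k\exp(2S_k/\rho_k),
\]
with the following properties.
\begin{enumerate}
\item[(1)] $g_k\in H^0$ and $g_k\to I$. Also $f_k\in H$ and $\ker(f_k-I)=F$.
\item[(2)] $S_k\in\fh$ commutes with $P$, and $S_k\to S$, where either $S=0$ or $SP\neq0$.
\item[(3)] $\rho_k\|(c_k-I)v\|\geq\omega_k\|v\|$ for all $v\in F^\perp$, where $0<\omega_k\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a subsequence, $h_k=g_kc_kg_k^{-1}$ with $c_k$ in a fixed closed abelian subgroup $C$, and with $g_k\to g$ in $H^0$. After replacing $C$ by $gCg^{-1}$, we may assume that $g=I$.

Split $V$ orthogonally into $C$-invariant lines and planes, on which $C$ acts by signs and rotations. On the $j$-th piece, $c_k-I$ multiplies all norms by a number $\delta_{jk}$. We may assume that $\rho_k\delta_{jk}$ converges in $[0,\infty]$ for each $j$. Let $F$ be the sum of the pieces for which the limit is finite. Then (3) holds for large $k$.

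Let $\mathfrak c$ be the Lie algebra of $C$, and let $\mathfrak c'$ be a complement in $\mathfrak c$ to the elements that vanish on $F$. Restriction to $F$ maps $\mathfrak c'$ isomorphically onto the Lie algebra of the compact group $C|_F$. Since $c_k|_F=I+O(1/\rho_k)$, for large $k$ we have $c_k|_F=\exp(2S_k/\rho_k)|_F$, with $S_k$ a bounded sequence in $\mathfrak c'$. A convergent subsequence gives (2). Finally, $f_k=c_k\exp(-2S_k/\rho_k)$ is the identity on $F$ and differs from $c_k$ by $O(1/\rho_k)$. By (3), for large $k$ it fixes no nonzero vector of $F^\perp$.
\end{proof}

\begin{proof}[Proof that (iii) implies (i)]
We may assume that $H=H^\pm$. Suppose that a linear subspace $\M\subset V^R$ is transverse but not stable. Call a subspace $E\subset V$ \emph{admissible} if there are $A_k,B_k\in\M$, and $h_k\in H$ fixing $E$ pointwise, such that
\begin{equation}\label{eq:defect}
\|A_k\|\geq1,\qquad\|B_k\|=1,\qquad (h_k-I)A_k-(h_k+I)B_k\to0.
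\end{equation}
The zero subspace is admissible. Indeed, after rescaling and changing signs, instability gives $X_k,Y_k\in\M$ and $h_k\in H$ with $\|X_k+Y_k\|\geq\|X_k-Y_k\|=2$ and $h_kY_k-X_k\to0$. Take $A_k=(X_k+Y_k)/2$ and $B_k=(X_k-Y_k)/2$.

Fix an admissible $E$ of maximal dimension, together with sequences as in~\eqref{eq:defect}, and put $\N=\M\cap E^R$. Adding an element of $\N$ to $A_k$ does not change $(h_k-I)A_k$. So if $\N\neq0$, we may assume that the orthogonal projection of $A_k$ onto $\N$ is a fixed unit vector. If $A_k$ had a bounded subsequence, then passing to a limit in~\eqref{eq:defect} would give~\eqref{eq:collision}. Hence $\rho_k:=\|A_k\|\to\infty$, and along a subsequence
\[
A_k/\rho_k\to A,\qquad B_k\to B,\qquad \|A\|=\|B\|=1,\qquad A\perp\N .
\]

Apply Lemma~\ref{lem:factor}, and multiply~\eqref{eq:defect} by $g_k^{-1}$. This gives
\[
\rho_k(c_k-I)A_k'-(c_k+I)B_k'\to0,
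\]
where $A_k'=g_k^{-1}A_k/\rho_k\to A$ and $B_k'=g_k^{-1}B_k\to B$. The map $c_k$ commutes with $P$. Projecting onto $F^\perp$ and using (3), we get $(I-P)A=0$. On $F$ we have $\rho_k(c_k-I)\to2S$ and $c_k+I\to2I$. Therefore
\begin{equation}\label{eq:firstorder}
PA=A,\qquad PB=PSA.
\end{equation}
There are three cases.

\emph{Case 1: $S\neq0$.} Then $SP\neq0$, and $F$ is the fixed space of $f_k\in H$. The Cayley condition gives $t>0$ with $\Gamma(P,tS)\in H$. By~\eqref{eq:firstorder} and Lemma~\ref{lem:gamma}, the pair $A,tB$ satisfies~\eqref{eq:collision}, which is a contradiction.

\emph{Case 2: $S=0$, and some $W\in\fh$ does not preserve $F$.} Let $f$ be any one of the $f_k$, and put $S'=fWf^{-1}-W\in\fh$. Then $S'P=(f-I)WP$. This is nonzero because $\ker(f-I)=F$, while $PS'P=0$. Thus~\eqref{eq:firstorder} also holds with $S'$ in place of $S$, and we conclude as in Case 1.

\emph{Case 3: $S=0$, and $F$ is $\fh$-invariant.} Then $g_kF=F$, so $h_k'=g_kf_kg_k^{-1}$ fixes $F$ pointwise. Since $S_k\to0$, we have $\|h_k'-h_k\|=o(1/\rho_k)$, and~\eqref{eq:defect} holds with $h'_k$ in place of $h_k$. Hence $F$ is admissible. By (3), every vector fixed by $h_k$ lies in $g_kF=F$, so $E\subset F$. Maximality gives $E=F$. Now $PA=A$ means that $A\in\N$, which contradicts $A\perp\N$ and $\|A\|=1$.
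\end{proof}

\subsection{The Cayley condition is necessary}\label{sec:necessity}

Suppose that the condition fails. Then there are $h\in H^\pm$, with projection $P$ onto $\ker(h-I)$, and $S\in\fh$ such that $SP\neq0$ and
\begin{equation}\label{eq:fail}
\Gamma(P,tS)\notin H^\pm\qquad\text{for all } t\neq0.
\end{equation}
Note that $h,P,S\in\A$. A skew-symmetric map has no nonzero real eigenvalue, so
\begin{equation}\label{eq:noteigen}
SP\notin\R P .
\end{equation}

\paragraph{The construction.}
Write the elements of $\A^{r+1}$ as $A=(A_0,\dots,A_r)$, and call the $A_i$ blocks. Let $Y^{(0)}=(P,0,\dots,0)$. For $1\leq k\leq r$, let $Y^{(k)}$ have $I$ in block $k$ and zeros elsewhere. Put
\[
Z^{(k)}=\sum_{j=0}^k\frac{S^j}{j!}\,hY^{(k-j)},\qquad Y(t)=\sum_{k=0}^rt^kY^{(k)},\qquad Z(t)=\sum_{k=0}^rt^kZ^{(k)} .
\]
Let $\M$ be the span of all the $Y^{(k)}$ and $Z^{(k)}$ with $0\le k\le r$. Since $Z^{(0)}=Y^{(0)}$, its dimension is at most $2r+1$. By construction,
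\[
Z(t)=e^{tS}hY(t)+O(t^{r+1}),\qquad Z(t)-Y(t)=t\,(SP,\,h-I,\,0,\dots,0)+O(t^2),
\]
and $Z(t)+Y(t)\to2Y^{(0)}\neq0$. This proves~\eqref{eq:curves}, after replacing $Y(t)$ by $-Y(t)$ if $h\notin H$.

\paragraph{Transversality.}
The blocks of $A=\sum_{k=0}^ra_kY^{(k)}+\sum_{k=1}^r\alpha_kZ^{(k)}$ are
\begin{equation}\label{eq:blocks}
A_i=\Big(a_iI+\sum_{j\geq0}\alpha_{i+j}\frac{S^j}{j!}\,h\Big)\Pi_i ,
\end{equation}
where $\Pi_0=P$, $\Pi_i=I$ for $i\geq1$, and $\alpha_k=0$ for $k=0$ and for $k>r$. We write $b_k,\beta_k$ for the coefficients of a second element $B$.

Suppose that $g$, $A$ and $B$ satisfy~\eqref{eq:collision}. Comparing the Gram matrices of $A-B$ and $A+B$ gives
\begin{equation}\label{eq:gram}
A_i^TB_j+B_i^TA_j=0\qquad\text{for all } i,j.
\end{equation}
Let $A_p$ and $B_q$ be the last nonzero blocks of $A$ and $B$. By symmetry we may assume that $p\geq q$. By~\eqref{eq:gram}, the matrix $A_p^TB_q$ is skew-symmetric, and it is zero if $p>q$.

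\medskip
\emph{The case $h=I$.} The matrices $I$ and $S$ are linearly independent. By downward induction in~\eqref{eq:blocks}, the vanishing of $A_i$ for $i>p$ gives $\alpha_k=0$ for $k\geq p+2$. Thus $A_p=aI+\alpha S$, and likewise $B_q=bI+\beta S$. The product $A_p^TB_q$ does not vanish on a complex eigenvector of $S$ with nonzero eigenvalue, so $p=q$. Its symmetric part gives $abI-\alpha\beta S^2=0$.

The matrix $S^2$ is not scalar. Indeed, if $S^2=-\kappa^2I$, then $\cay(tS)=\exp\big(\tfrac2\kappa\arctan(\kappa t)S\big)\in H$, contrary to~\eqref{eq:fail}. Hence $ab=\alpha\beta=0$. After possibly exchanging $A$ and $B$, we have $A_p=aI$ and $B_p=\beta S$ with $a\beta\neq0$. Then $g=\cay(\beta S/a)$, which contradicts~\eqref{eq:fail}.

\medskip
\emph{The case $h\neq I$.} The matrix $h+h^T$ has the eigenvalue $2$ but is not $2I$, so it is not scalar. In particular, $I$ and $h$ are linearly independent, and $p$ is the last index with $(a_p,\alpha_p)\neq(0,0)$. If $p=0$, then $A_0^TB_0=a_0b_0P$ is not skew-symmetric. So $p\geq1$. With $a'=a_{p-1}+\alpha_{p-1}$, formula~\eqref{eq:blocks} gives
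\begin{equation}\label{eq:top}
\begin{gathered}
A_p=a_pI+\alpha_ph,\qquad A_{p-1}P=(a'I+\alpha_pS)P,\\
PA_{p-1}=P(a'I+\alpha_pS)h\quad\text{if } p\geq2.
\end{gathered}
\end{equation}
If $q\geq1$, the same formulas hold for $B$. In that case, the vanishing of the symmetric part of $A_p^TB_q$ gives $a_pb_q+\alpha_p\beta_q=a_p\beta_q+\alpha_pb_q=0$. Equivalently, $(a_p+\alpha_p)(b_q+\beta_q)=(a_p-\alpha_p)(b_q-\beta_q)=0$. So when $q\geq1$,
\begin{equation}\label{eq:eta}
A_p=\alpha_p(h+\eta I),\qquad B_q=\beta_q(h-\eta I),\qquad \eta=\pm1,\quad \alpha_p\beta_q\neq0 .
\end{equation}

Suppose that $p=q$. Take $(i,j)=(p,p-1)$ in~\eqref{eq:gram} and multiply on the right by $P$. By~\eqref{eq:top} and~\eqref{eq:eta}, we obtain $2\alpha_p\beta_p\,h^TSP\in\R P$. Multiplying on the left by $h$ contradicts~\eqref{eq:noteigen}. Hence $p>q$. We claim that
\begin{equation}\label{eq:claim}
A_p=\alpha_p(h-I)\quad\text{and}\quad B_q=bP,\qquad\text{with }\alpha_pb\neq0 .
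\end{equation}
If $q=0$, this follows from $0=A_p^TB_0=b_0(a_p+\alpha_p)P$. If $q\geq1$, then $0=A_p^TB_q=\eta\alpha_p\beta_q(h-h^T)$, and so $h=2P-I$. If $\eta=1$, then $A_p=2\alpha_pP$, and the relation $A_p^TB_{q-1}P=0$ from~\eqref{eq:gram} forces $PSP=0$. But then $\Gamma(P,tS)=h$, contrary to~\eqref{eq:fail}. So $\eta=-1$, and~\eqref{eq:claim} holds with $b=2\beta_q$.

If $p>q+1$, then~\eqref{eq:gram} gives $B_q^TA_{p-1}=0$, and so $P(a'I+\alpha_pS)=0$ by~\eqref{eq:top}. Transposing contradicts~\eqref{eq:noteigen}. Hence $p=q+1$.

Block $p$ of~\eqref{eq:collision} now reads $gA_p=A_p$. So $g$ is the identity on the range of $h-I$, which is $\ker P$, and therefore $g$ commutes with $P$. Multiplying block $q$ of~\eqref{eq:collision} by $P$ on both sides gives
\[
g\big((a'-b)P+\alpha_pPSP\big)=(a'+b)P+\alpha_pPSP .
\]
Comparing Frobenius norms shows that $a'=0$. With $t=\alpha_p/b$, we get $-g(P-tPSP)=P+tPSP$. Thus $-g=\Gamma(P,tS)$, which contradicts~\eqref{eq:fail}. So $\M$ is transverse, and the proof of Theorem~\ref{thm:criterion} is complete.\qed

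\begin{proof}[Proof of Proposition~\ref{prop:unions}]
Let $H$ be finite, and let $\bigcup_i\M_i$ be a transverse finite union of subspaces. The kernel of the linear map $(X,Y)\mapsto X-hY$ on $\M_i\times\M_j$ lies in the union of the subspaces $\{X=Y\}$ and $\{X=-Y\}$, and hence in one of them. So $\|X-hY\|\geq c\,\|X\mp Y\|$ on $\M_i\times\M_j$, for a fixed sign and some $c>0$. There are finitely many triples $(i,j,h)$, and stability follows.

If $H$ is infinite, carry out the construction above with $h=I$ and any nonzero $S\in\fh$. Take the union of $\spn\{Y^{(k)}\}$ and $\spn\{Z^{(k)}\}$, which contains both curves. The last nonzero block of each nonzero element of this union is a multiple of $I$. So an orthogonal map that takes one such element to another is $\pm I$, and the union is transverse.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classification}: necessity}

Let $H$ satisfy the Cayley condition. We do not assume that it is connected until the last step. Let $T$ be a maximal torus of $H^0$, with Lie algebra $\ft$, and let
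\[
V=V_0\oplus V_1\oplus\dots\oplus V_n
\]
be the isotypic decomposition under $T$. Here $V_0$ is the fixed space, which may be zero. Each $V_j$ with $j\geq1$ carries a complex structure in which $S\in\ft$ acts as the scalar $\ii\lambda_j(S)$. The weights $\lambda_j$ are nonzero and distinct up to sign.

Let $D=\U(1)^n$ act by scalars on $V_1,\dots,V_n$ and trivially on $V_0$. Then $T\subset D$, and we regard $\ft$ as a subspace of $\R^n$. Its orthogonal complement $\Lambda$ is the space of linear relations among the weights. The group $C=D\cap H^\pm$ has identity component $T$, because $T$ is maximal. For $J\subset[n]$ and $s\in\R^n$, define $\gamma_J(s)\in D$ by
\begin{equation}\label{eq:gammaJ}
\gamma_J(s)_j=e^{2\ii\arctan s_j}\quad(j\in J),\qquad \gamma_J(s)_j=-1\quad(j\notin J).
\end{equation}

\begin{lemma}\label{lem:allsubsets}
For each $j\in[n]$, the group $C$ contains an element $u^{(j)}$ whose only coordinate different from $1$ is the $j$-th. For every $J\subset[n]$ and every $s\in\ft$ that does not vanish identically on $J$, there is $t>0$ with $\gamma_J(ts)\in C$.
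\end{lemma}

\begin{proof}
For $z\in C$, put $J(z)=\{j:z_j=1\}$. If $P$ is the projection onto the fixed space of $z$, then $\Gamma(P,ts)=\gamma_{J(z)}(ts)$. So the second assertion holds for all sets of the form $J(z)$. Once the $u^{(j)}$ exist, every $J$ has this form, with $z=\prod_{j\notin J}u^{(j)}$.

Suppose that some $u^{(j)}$ does not exist, and choose such a $j$ with $\|\lambda_j\|$ maximal, for a fixed norm on $\ft^*$. The kernel of the $j$-th coordinate on $T$ is the product of a torus and a finite cyclic group. It therefore contains an element $z$ that generates a dense subgroup of it. Then $k\in J(z)$ if and only if $\lambda_k\in\Z\lambda_j$. Every such $k\neq j$ has $\|\lambda_k\|\geq2\|\lambda_j\|$, so $u^{(k)}$ exists. Multiplying $z$ by these elements gives $z'\in C$ with $J(z')=\{j\}$. Hence $C$ contains some $\gamma_{\{j\}}(ts)$ with $ts_j\neq0$. Its square can serve as $u^{(j)}$, which is a contradiction.
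\end{proof}

The next lemma is an elementary fact, presumably well known, about cyclotomic fields.

\begin{lemma}\label{lem:tangent}
Let $\theta,\theta'\in\pi\Q$ have finite nonzero tangents. If $\kappa=\tan\theta/\tan\theta'$ is rational, then $|\kappa|\in\{1,3,1/3\}$.
\end{lemma}

\begin{proof}
Let $\zeta=e^{2\ii\theta}$ and $\zeta'=e^{2\ii\theta'}$ have orders $d,d'\geq3$. Since $\ii\tan\theta=(\zeta-1)/(\zeta+1)$, we have $\Q(\zeta)=\Q(\ii\tan\theta)=\Q(\zeta')$. The norm of $\ii\tan\theta$ from this field to $\Q$ has absolute value $\Phi_d(1)/\Phi_d(-1)$, where $\Phi_d$ is the cyclotomic polynomial. So $d=d'$ implies $|\kappa|=1$.

Otherwise, the equality of the fields forces $d$ to be odd and $d'=2d$, after possibly exchanging $\theta$ and $\theta'$. We have $\Phi_{2d}(x)=\Phi_d(-x)$ and $\Phi_{2d}(1)=1$, so taking norms gives $|\kappa|^{\varphi(d)}=\Phi_d(1)^2$. The right-hand side is $1$ unless $d$ is a power of a prime $p$, in which case it is $p^2$. In that case $\varphi(d)$ divides $2$, so $d=3$ and $|\kappa|=3$.
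\end{proof}

\begin{lemma}\label{lem:onerelation}
$\dim\Lambda\leq1$.
\end{lemma}

\begin{proof}
Call a pair $\{j,k\}$ \emph{rigid} if the projection of $\Lambda$ onto these two coordinates is surjective. Equivalently, no nonzero vector of $\ft$ is supported on $\{j,k\}$. In that case, the elements of $C$ whose other coordinates all equal $1$ form a finite group.

Let $\{j,k\}$ be rigid, and let $s\in\ft$ have $(s_j,s_k)\neq0$. By Lemma~\ref{lem:allsubsets}, the square of $\gamma_{\{j,k\}}(ts)$ lies in this finite group for some $t>0$. So $\arctan(ts_j)$ and $\arctan(ts_k)$ lie in a fixed finite subset of $\pi\Q$. The projection of $\ft$ onto the two coordinates is therefore covered by finitely many lines, and so it is a line. Thus $\lambda_j=\kappa\lambda_k$. The number $\kappa$ is rational because both weights lie in the character lattice of $T$, and $\kappa\neq0,\pm1$. By Lemma~\ref{lem:tangent}, $|\kappa|=3^{\pm1}$.

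Suppose that $\dim\Lambda\geq2$. Then some pair $\{j,k\}$ is rigid. By the previous paragraph, there is $\mu\in\Lambda$ with support exactly $\{j,k\}$. By rigidity, there is $\nu\in\Lambda$ with $\nu_j=1$ and $\nu_k=0$. Since $\lambda_j\neq0$, we have $\nu_l\neq0$ for some third index $l$. The vectors $\mu$ and $\nu$ show that $\{j,l\}$ and $\{k,l\}$ are rigid too. So the three ratios $\lambda_j/\lambda_k$, $\lambda_k/\lambda_l$ and $\lambda_l/\lambda_j$ all have absolute value $3^{\pm1}$. This is impossible, since their product is $1$.
\end{proof}

\begin{lemma}\label{lem:classical}
A connected closed subgroup $G\subset\O(V)$ that has $D$ as a maximal torus is classical.
\end{lemma}

\begin{proof}
For $z\in D$, the matrix $z-z^T$ lies in the Lie algebra of $D$. Every $g\in G$ is conjugate in $G$ to an element of $D$, so $g-g^T$ lies in the Lie algebra of $G$. This Lie algebra therefore contains every skew-symmetric element of $\B=\spn G$. Since $G\subset\U(\B)$, it follows that $G=\U(\B)^0$.
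\end{proof}

If $\Lambda=0$, then $T=D$, and $H^0$ is classical. From now on, assume that $\dim\Lambda=1$. The characters of $D$ that are trivial on $C$ form a group of rank one, so
\[
C=\{z\in D:\ z^m=1\},\qquad \ft=m^\perp,
\]
for some nonzero $m\in\Z^n$. After reordering the $V_j$ and reversing some complex structures, we have $m_1,\dots,m_L>0$ and $m_j=0$ for $j>L$. No weight is zero, so $L\geq2$. We identify $m$ with $(m_1,\dots,m_L)$.

\begin{lemma}\label{lem:gap}
We have $\gap(m)\geq3$. If $L<n$, then all the $m_j$ are even.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:allsubsets}, for every $J\subset[n]$ and every $s\perp m$ that does not vanish identically on $J$, there is $t>0$ with
\begin{equation}\label{eq:winding}
\phi(t)+\pi\sum_{j\notin J}m_j\in2\pi\Z,\qquad\text{where}\quad\phi(t)=2\sum_{j\in J}m_j\arctan(ts_j).
\end{equation}
If $L<n$ and $j\leq L$, take $J=[n]\setminus\{j\}$ and let $s$ be the last coordinate vector. Then $\phi=0$, and so $m_j$ is even.

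Next we show that $m_j\geq3$ for $j\leq L$. The existence of $u^{(j)}$ gives $m_j\geq2$. If $m_j=2$, then the $j$-th coordinate of $u^{(j)}$ is $-1$, and $h=-u^{(j)}\in H^\pm$ has fixed space $V_j$. Apply the Cayley condition to $h$ and to some $s\in\ft$ with $s_j\neq0$. The resulting element $-\Gamma(P,ts)$ lies in $C$. Its $j$-th coordinate is not real, and its other coordinates equal $1$. This contradicts $m_j=2$.

Suppose that $\gap(m)\leq2$. Then there are disjoint sets $J_+,J_-\subset[L]$, not both empty, whose sums $p=\sum_{J_+}m_j$ and $q=\sum_{J_-}m_j$ satisfy $0\leq p-q\leq2$. Both sets are nonempty, because $m_j\geq3$. In each of the following cases we contradict~\eqref{eq:winding}.

\emph{Case 1: $p>q$.} Take $J=[n]$, and let $s$ equal $q$ on $J_+$, $-p$ on $J_-$, and $0$ elsewhere. Then $\phi(t)=2p\arctan(qt)-2q\arctan(pt)$. This function increases strictly from $0$ to $\pi(p-q)$, so $0<\phi(t)<2\pi$ for all $t>0$.

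\emph{Case 2: $p=q$ and $J_+\cup J_-\neq[L]$.} Take $J=J_+\cup J_-$, and let $s$ equal $1+1/p$ on $J_+$ and $-1$ on $J_-$. Use a coordinate in $[L]\setminus J$ to make $s\perp m$. Then $0<\phi(t)\leq2t/(1+t^2)\leq1$, so $\phi(t)\notin\pi\Z$.

\emph{Case 3: $p=q$ and $J_+\cup J_-=[L]$.} Here $L\geq3$, since otherwise $\lambda_1=-\lambda_2$. So we may assume that $|J_+|\geq2$. Take $J=[n]$, and let $s$ equal $-1$ on $J_-$ and $0$ outside $[L]$. On $J_+$, choose positive values, not all equal, with $\sum_{J_+}m_js_j=p$. The strict concavity of $\arctan$ on $(0,\infty)$ gives $\phi(t)<0$ for all $t>0$. Moreover, $|\arctan(ts_j)-\arctan t|\leq\frac12|\log s_j|$ for $j\in J_+$. So if the values are chosen close to $1$, then $\phi(t)>-1$ for all $t>0$.
\end{proof}

\begin{lemma}\label{lem:split}
$H^0=\Hcl\times T_{m'}$, where $m'=m/\gcd(m)$ and $\Hcl$ is a classical group acting on $V_0\oplus V_{L+1}\oplus\dots\oplus V_n$.
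\end{lemma}

\begin{proof}
We first show that $D$ normalizes $H^0$. The complexification of $V$ is a sum of weight spaces $W_\mu$ of $D$, where each $\mu\in\Z^n$ is zero or a signed coordinate vector. Let $E\in\fh\otimes\C$ be a root vector with respect to $T$. The group $C$ normalizes $\fh$ and centralizes $T$, and root spaces are one-dimensional. So $C$ acts on $E$ by a character.

Suppose that the blocks $W_\mu\to W_{\mu'}$ and $W_\nu\to W_{\nu'}$ of $E$ are both nonzero. Then the character $(\mu'-\mu)-(\nu'-\nu)$ is trivial on $C$, and so it lies in $\Z m$. Its $\ell^1$ norm is at most $4$, whereas $\|m\|_1>4$ by Lemma~\ref{lem:gap}. Hence it is zero, and $E$ is an eigenvector for conjugation by all of $D$. Since $\fh\otimes\C$ is spanned by $\ft$ and root vectors, $D$ normalizes $H^0$.

It follows that $G=H^0D$ is a connected compact group. A maximal torus of a connected compact group is its own centralizer. Hence $D\cap H^0=T$, and $D$ is its own centralizer in $G$. By Lemma~\ref{lem:classical}, $G$ is classical. The quotient $G/H^0\cong D/T$ is a circle, so $H^0$ is the kernel of a character $\chi$ of $G$ whose restriction to $D$ is $z^{m'}$.

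Every character of a classical group is a product of powers of the determinants of its unitary factors. Also, the coordinates of $D$ are, up to inversion, the diagonal coordinates of the maximal tori of the factors, since both lists give the nontrivial weights of $D$ on $V$. So a factor $\U(N)$ on which $\chi$ is nontrivial contributes $N$ equal entries to $(m_1,\dots,m_L)$. These entries are distinct by Lemma~\ref{lem:gap}, and so $N=1$. Thus $G=\Hcl\times\U(1)^L$, with $\chi$ trivial on $\Hcl$, and the lemma follows.
\end{proof}

Lemmas~\ref{lem:gap} and~\ref{lem:split} show that $m'$ has distinct subset sums. This proves necessity in the last assertion of Theorem~\ref{thm:classification}.

Now let $H$ be connected. If $z\in D\cap(-H)$, then $-z\in H$ centralizes $T$, so $-z\in T$, which forces $V_0=0$. Hence $C=T$ if $V_0\neq0$, and $C=T\cup(-T)$ if $V_0=0$. There are two possibilities.

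If $C=T$, then $m=m'$, and the entries of $m$ are not all even. Lemma~\ref{lem:gap} gives $L=n$ and $\gap(m')\geq3$. So $\Hcl$ is trivial, and we are in case (b).

If $C\neq T$, then $V_0=0$ and $-I\notin T$. The first fact says that $\Hcl$ has no factor $\SO(N)$ with $N$ odd. The second says that $\sum_jm_j'$ is odd. In this case $m=2m'$, so $\gap(m')\geq2$, and we are in case (c).\qed

\subsection{Proof of Theorem~\ref{thm:classification}: sufficiency}

\begin{lemma}\label{lem:exceptional}
Let $H=\Hcl\times T_m$ with $\gap(m)\geq3$. If $\Hcl$ is trivial, or if all the $m_j$ are even, then $H$ satisfies the Cayley condition.
\end{lemma}

\begin{proof}
Let $h\in\eta H$ with $\eta=\pm1$, let $P$ be the projection onto its fixed space, and let $S=(S',s)\in\fh$ satisfy $SP\neq0$. The fixed space is the sum of a subspace of $V'$, with projection $P'$, and of the $V_j$ with $j$ in some set $J\subset[L]$. In the notation~\eqref{eq:gammaJ},
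\[
\Gamma(P,tS)=\big(\Gamma(P',tS'),\ \gamma_J(ts)\big).
\]
By~\eqref{eq:component}, the first component lies in $\eta\Hcl$ for all $t$. It remains to find $t>0$ with $\eta\gamma_J(ts)\in T_m$.

We have $(\eta\gamma_J(ts))^m=\pm e^{\ii\phi(t)}$, where $\phi$ is as in~\eqref{eq:winding} and the sign does not depend on $t$. Suppose first that $s$ does not vanish identically on $J$. Then $\phi(0)=0$, and
\[
\lim_{t\to\infty}|\phi(t)|=\pi\Big|\sum_{j\in J}m_j\sgn s_j\Big|\geq3\pi .
\]
So $e^{\ii\phi(t)}$ takes both of the values $\pm1$ on $(0,\infty)$, and a suitable $t$ exists. If $s$ vanishes on $J$, then $S'\neq0$, and so all the $m_j$ are even. The coordinates of $\eta\gamma_J(ts)$ are then $\pm1$, and every $t$ works.
\end{proof}

Case (a) follows from Corollary~\ref{cor:classical}, and case (b) follows from Lemma~\ref{lem:exceptional}. In case (c), we have $-I\in\Hcl$ and $H^\pm=\Hcl\times T_{2m}$. The lemma applies to this group, and the Cayley condition depends only on $H^\pm$. Finally, if $\gcd(m)=1$ and $\gap(m)\geq1$, then the lemma applies to $\Hcl\times T_{4m}$, whose identity component is $\Hcl\times T_m$. By Theorem~\ref{thm:criterion}, all these groups are automatically stable.\qed

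\section{Molecular structures and sample complexity}\label{sec:cryo}

\subsection{Mathematical model}
In cryo-electron microscopy and tomography, a molecular structure is commonly expanded in spherical harmonics of degree at most $L$ on $R$ radial shells; see~\cite[Section 5]{ABDE}. The signal is then a tuple $X=(X_0,\dots,X_L)$ with $X_\ell\in\R^{(2\ell+1)\times R}$, and $G=\SO(3)$ acts on the columns of $X_\ell$ through its irreducible representation of dimension $2\ell+1$. We assume that $L\geq2$. We consider the model~\eqref{eq:mra} with independent Gaussian noise of covariance $\sigma^2I$, which is an idealized model of sub-tomogram averaging.

\subsection{Unique but unstable recovery}
By~\cite{ABDE}, a linear prior on which the second moment determines the structure up to sign is stable. If uniqueness is known only from the full distribution of the data, then stability can fail. When $R\geq5$, it fails on some plane through almost every structure.

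\begin{corollary}\label{cor:cryo}
Suppose that $X_2$ has rank $5$, and let $S$ be a nonzero infinitesimal rotation. Then the plane $\spn\{X,SX\}$ is transverse to the orbits of $G$, but as $t\to0^+$,
\[
d_\sigma(X+tSX,X-tSX)\asymp t,\qquad d_G(X+tSX,X-tSX)=O(t^3).
\]
If $R\geq5(r+1)$, then there is a transverse linear prior of dimension at most $2r+1$ that contains curves satisfying~\eqref{eq:curves} with $H=G$.
\end{corollary}

\begin{proof}
Consider the representation $\R^5$ of degree two, and scale $S$ so that its eigenvalues there are $0,\pm\ii,\pm2\ii$. Suppose that $\pm\cay(tS)$ is the action of a rotation on $\R^5$. The representation is faithful, so this rotation commutes with all rotations about the axis of $S$, and is therefore one of them. The zero weight shows that the sign is positive. The other weights give
\[
\frac{1+2\ii t}{1-2\ii t}=\Big(\frac{1+\ii t}{1-\ii t}\Big)^2 .
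\]
This says that $(1+2\ii t)(1-\ii t)^2=1+3t^2-2\ii t^3$ is real, so $t=0$.

Thus~\eqref{eq:fail} holds on $\R^5$ with $h=I$. Section~\ref{sec:necessity} gives a transverse subspace of $\End(\R^5)^{r+1}=\R^{5\times5(r+1)}$, which proves the last assertion. This subspace contains $Y^{(0)}=(I,0,\dots,0)$ and $Z^{(1)}-Y^{(1)}=(S,0,\dots,0)$, so $\spn\{I,S\}\subset\End(\R^5)$ is transverse. If $g(aI+bS)X=(a'I+b'S)X$, we may cancel the right-invertible matrix $X_2$ and conclude that $(a',b')=\pm(a,b)$. The estimates follow from $SX\neq0$ and $e^{2tS}(I-tS)=I+tS+O(t^3)$.
\end{proof}

\begin{corollary}
Let $R\geq5(r+1)$, and let $\M$ be the prior from the last assertion of Corollary~\ref{cor:cryo}. There is $c>0$ such that the following holds for all small $\epsilon>0$. If an estimator has $d_\sigma$-error less than $\epsilon$ with probability at least $3/4$ for every signal in the unit ball of $\M$, then it uses $n\geq c\,\sigma^2\epsilon^{-2r-2}$ observations.
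\end{corollary}

\begin{proof}
Scale the two curves into the unit ball, and choose $t\asymp\epsilon$ with $d_\sigma(Z(t),Y(t))\geq2\epsilon$. The law of an observation depends only on the orbit of the signal. By convexity, the Kullback--Leibler divergence between the two laws of one observation is therefore at most $d_G(Z(t),Y(t))^2/(2\sigma^2)=O(\epsilon^{2r+2}/\sigma^2)$. The estimator shows that the two laws of the whole sample have total variation distance at least $1/2$. Pinsker's inequality gives the bound.
\end{proof}

This bound concerns the signal as an element of the prior, which is the error measured in~\cite{ABDE}. The two signals in the proof have very close orbits, so it is not a lower bound for estimating the orbit alone.

\section{Outlook}\label{sec:outlook}

Theorem~\ref{thm:criterion} characterizes automatic stability for all compact groups, and Theorem~\ref{thm:classification} turns this into a list for connected groups. Three questions remain.

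\begin{itemize}
\item \textbf{Disconnected groups.} We determined the possible identity components, but we did not list the finite extensions that satisfy the Cayley condition. The example of point clouds shows that a finite extension of a classical group can fail it.

\item \textbf{Small multiplicities.} The positive results hold for all multiplicities, while the counterexamples need some room (Remark~\ref{rem:multiplicity}). For a fixed representation with small multiplicities, more groups can have the property that all transverse subspaces are stable.

\item \textbf{The worst exponent.} When the Cayley condition fails, our priors of dimension $M$ have H\"older exponent at most $2/(M+1)$. We do not know how fast the worst exponent actually decays with $M$.
\end{itemize}

\end{document}
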